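# A Covering-Free Proof of the Generalization Bound for Flat Seeking Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat seeking Bayesian Neural Networks use a posterior that favors models whose entire neighborhood fits the training set. The main theorem of Nguyen et al. (2023) supports this choice: the general loss of any distribution over models is at most its expected worst-case empirical loss in a ball of radius $\rho$, plus a vanishing term. Earlier proofs of such bounds use PAC-Bayes theory, a finite cover of the model space, or both. In this paper, we give a short proof that uses neither. We draw one random ball and estimate the probability of one event in two ways, by Hoeffding's inequality and by a ratio of two volumes. This recovers the theorem with its explicit constants and without its assumption on Gaussian perturbations.

## 1 Introduction

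A Bayesian Neural Network (BNN) predicts with models drawn from a distribution learned on the training set. A generalization guarantee for a BNN must therefore allow this distribution to depend on the data. Nguyen et al. [1] give such a guarantee in terms of sharpness (their Theorem 3.2, restated with explicit constants in their appendix) and derive the sharpness-aware posterior from it.

Their proof moves a discrete distribution onto a net, smooths it with Gaussian noise, applies a PAC-Bayes inequality, truncates the noise, and passes to a weak limit. However, both sides of the bound are averages over the distribution. It therefore suffices to prove it for all individual models on one event. A bound of this kind was obtained by Norton and Royset [2], who cover the model space by small balls and examine the model of largest general loss in each. Theirs is the simplest earlier argument that we know.

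In this paper, we keep their choice of the worst model in a ball and show that the cover is unnecessary. If the bound fails at one model, then every ball of radius $\rho/2$ containing that model detects the failure. A single random ball thus detects it with a known probability, while Hoeffding's inequality says that detections are rare. Our contributions are as follows:

- We prove the bound without a cover, a covering-number estimate, a union bound, or a PAC-Bayes theorem (Theorem 3.1). The only concentration result used is Hoeffding's inequality for one fixed model.
- We deduce the explicit inequality of [1] by a short calculation, with fewer terms and without its Gaussian assumption (Theorem 3.2).

## 2 Related Work

### 2.1 Bayesian Neural Networks

**Gibbs posteriors:** The minimizer of an expected loss plus a Kullback-Leibler (KL) penalty is a Gibbs distribution [3]. The sharpness-aware posterior [1] is the case where the loss is maximized over a neighborhood. Truong et al. [4] pursue a related approach in function space.

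**Averaging in place of union bounds:** Exchanging the randomness of the sample with that of a hypothesis drawn from a prior is a classical device. It underlies McAllester's quantifier reversal lemma [5] and Occam's hammer of Blanchard and Fleuret [6]. We apply this exchange to a random ball of hypotheses. Geometrically, it amounts to using a fractional cover, a notion studied in [7].

### 2.2 Flat Minima

**PAC-Bayes proofs:** Foret et al. [8] justify sharpness-aware minimization through a PAC-Bayes inequality, a union bound over Gaussian priors, and a chi-squared tail estimate. They assume that Gaussian noise on the parameters does not decrease the expected general loss. The proof in [1] adapts this argument and keeps the assumption. The recent bound of Takeishi [9] also combines the PAC-Bayes argument with covering numbers.

**Covering proofs:** Norton and Royset [2, Theorems 3.2 and 3.3] study the same worst-case loss under the name *diametrical risk*, and Cha et al. [10] build on their work. Integrating their Theorem 3.3 already gives the qualitative form of the theorem of [1], at rate $n^{-1/2}$ and without the Gaussian assumption. The idea of applying concentration at a local maximizer of the general loss is theirs. Our contribution is the random-ball argument and the recovery of the explicit bound.

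## 3 Proposed Framework

Section 3.1 fixes the notation, Section 3.2 states the results, and Section 3.3 connects them to the sharpness-aware posterior. The proofs are in Appendix A.1.

### 3.1 Problem Setting and Motivation

Let $\Theta\subset\mathbb R^k$ be nonempty and compact, let $R=\max_{\theta\in\Theta}\|\theta\|$, and let $B(c,r)$ be the closed Euclidean ball with center $c$ and radius $r$. The training set is $\mathcal S=((x_i,y_i))_{i=1}^n\sim\mathcal D^n$.

Throughout, the loss $\ell(f_\theta(x),y)$ is continuous in $\theta$, measurable in $(x,y)$, and takes values in $[0,1]$. The proof in [1] uses these conditions too, the last one implicitly (see Appendix A.2). The general and empirical losses are

$$
\mathcal L_{\mathcal D}(\theta)=\mathbb E_{(x,y)\sim\mathcal D}\big[\ell(f_\theta(x),y)\big],\qquad
\mathcal L_{\mathcal S}(\theta)=\frac1n\sum_{i=1}^n\ell(f_\theta(x_i),y_i).
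$$

Both are continuous, the first by dominated convergence. For a distribution $\mathbb Q$ on $\Theta$, we write $\mathcal L_{\mathcal D}(\mathbb Q)$ and $\mathcal L_{\mathcal S}(\mathbb Q)$ for their means under $\mathbb Q$. For $c\in\mathbb R^k$ and $r>0$, define

$$
\mathcal L^r_{\mathcal D}(c)=\max_{\theta\in\Theta\cap B(c,r)}\mathcal L_{\mathcal D}(\theta),\qquad
\mathcal L^r_{\mathcal S}(c)=\max_{\theta\in\Theta\cap B(c,r)}\mathcal L_{\mathcal S}(\theta),
$$

with $\max\emptyset=0$. Thus $\mathcal L^\rho_{\mathcal S}$ is the sharpness-aware loss. Allowing perturbations to leave $\Theta$ can only increase it, so our bounds also hold under that convention.

Hoeffding's inequality [11] states that the average of $n$ independent $[0,1]$-valued variables falls more than $t\ge0$ below its expectation with probability at most $e^{-2nt^2}$. Hence, for each $\theta$ that does not depend on $\mathcal S$,

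$$
\Pr\big(\mathcal L_{\mathcal D}(\theta)>\mathcal L_{\mathcal S}(\theta)+t\big)\le e^{-2nt^2}. \tag{1}
$$

The task is to pass from one fixed model to all distributions over models.

### 3.2 Our Theory Development

The random-ball argument gives the following bound.

**Theorem 3.1.** *Let $\rho>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^n$, every distribution $\mathbb Q$ on $\Theta$ satisfies*

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le\mathbb E_{\theta\sim\mathbb Q}\big[\mathcal L^\rho_{\mathcal S}(\theta)\big]
+\sqrt{\frac{k\log(1+2R/\rho)+\log(1/\delta)}{2n}}. \tag{2}
$$

The last term is non-decreasing in $R^2$ and tends to $0$ as $n\to\infty$. It therefore serves as the function $f(R^2,n)$ in Theorem 3.2 of [1]. For a loss with values in another bounded interval, rescaling multiplies this term by the length of the interval. At $\delta=0$ the term is infinite and there is nothing to prove.

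We next turn to the explicit version in the appendix of [1]. For $n\ge2$, put

$$
\varepsilon=n^{-1/(2k)},\qquad b=1+2\log(2R\sqrt k)+\frac2k\log n,\qquad b_+=\max\{b,0\},
$$

$$
C=\sqrt{\frac{k\left(1+\log\left(1+\frac{2R^2}{\rho^2}\,b_+\right)\right)+2\log\frac n\delta}{4(n-1)}}.
$$

As in [1], let $\omega$ be a modulus of continuity of the loss in $\theta$. Thus two models at distance at most $\varepsilon$ have losses within $\omega(\varepsilon)$ on every example.

**Theorem 3.2.** *Let $n\ge2$, $\rho>0$, and $\delta\in(0,1]$. With probability at least $1-\delta$, every distribution $\mathbb Q$ on $\Theta$ satisfies*

$$
\mathcal L_{\mathcal D}(\mathbb Q)\le\mathbb E_{\theta\sim\mathbb Q}\big[\mathcal L^\rho_{\mathcal S}(\theta)\big]+\omega(\varepsilon)+C. \tag{3}
$$

*If $2R>\varepsilon$, and in particular if $R\ge1/2$, the term $\omega(\varepsilon)$ can be omitted.*

Adding the non-negative quantity $\mathcal L_{\mathcal S}(\mathbb Q)+1/\sqrt n+\omega(\varepsilon)$ to the right side of (3) gives the explicit inequality of [1].

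The formula there is printed with $b$ in place of $b_+$. The two differ only when $b<0$, where the estimate $(2R\sqrt k)^k\sqrt n$ used in [1] for the covering number is less than one. In that degenerate range the printed inequality can be undefined or false (Appendix A.2), so a correction is necessary.

### 3.3 Sharpness-Aware Bayesian Setting

Since (2) holds for all $\mathbb Q$ at once, we may optimize over $\mathbb Q$ after seeing the data. Given a prior $\mathbb P$ on $\Theta$ and $\lambda\ge0$, define $d\mathbb Q^{SA}=Z^{-1}e^{-\lambda\mathcal L^\rho_{\mathcal S}}\,d\mathbb P$, where $Z$ is the normalizing constant. Substituting this density gives, for $\mathbb Q\ll\mathbb P$, the classical identity [3]

$$
\lambda\,\mathbb E_{\theta\sim\mathbb Q}\big[\mathcal L^\rho_{\mathcal S}(\theta)\big]+KL(\mathbb Q,\mathbb P)=KL(\mathbb Q,\mathbb Q^{SA})-\log Z.
$$

Hence the sharpness-aware posterior $\mathbb Q^{SA}$ minimizes the upper bound that (2) provides for $\lambda\mathcal L_{\mathcal D}(\mathbb Q)+KL(\mathbb Q,\mathbb P)$, as in [1].

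## 4 Comparison with Earlier Proofs

Table 1 lists the ingredients of each argument. The results of [2] and [8] are stated for individual models and have their own remainder terms.

**Table 1: Ingredients of the proofs.**

| Ingredient | Nguyen et al. [1] | Foret et al. [8] | Norton and Royset [2] | Ours |
|---|---|---|---|---|
| Gaussian perturbation assumption | yes | yes | no | no |
| PAC-Bayes, Gaussian KL, chi-squared tail | yes | yes | no | no |
| Limit of discrete distributions | yes | no | no | no |
| Finite cover and a bound on its size | yes | no | yes | no |
| Union bound | yes | yes | yes | no |

The closest comparison is with [2], which takes a covering estimate as given and leaves its constant unspecified for the Euclidean norm. The standard way to make that argument explicit is to construct a maximal separated set, show that it yields a cover, and bound its size by packing disjoint balls. A union bound then runs over at most $(1+4R/\rho)^k$ models.

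We replace these steps by Fubini's theorem and the probability that a uniform point lies in a given ball. This also gives the smaller factor $(1+2R/\rho)^k$.

## 5 Conclusion

In this paper, we derived the generalization bound behind flat seeking BNNs from Hoeffding's inequality and one random ball. The distribution over models enters only through a final integration. Like the original bound, ours grows with the number of parameters, so it does not by itself explain generalization when $k$ is much larger than $n$.

## A Theoretical Development

### A.1 All Proofs

**Theorem A.1** (Theorem 3.1 restated). *With probability at least $1-\delta$, inequality (2) holds for every $\mathbb Q$.*

*Proof.* Let $t$ be the square root in (2). Call $\mathcal S$ *bad* if some $\theta\in\Theta$ satisfies

$$
\mathcal L_{\mathcal D}(\theta)>\mathcal L^\rho_{\mathcal S}(\theta)+t. \tag{4}
$$

If $\mathcal S$ is not bad, integration gives (2) for every $\mathbb Q$. It remains to show that $\Pr(\mathcal S\text{ is bad})\le\delta$.

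Put $r=\rho/2$. Draw $c$ uniformly from $B(0,R+r)$, independently of $\mathcal S$, and consider the event

$$
E=\big\{\mathcal L^r_{\mathcal D}(c)>\mathcal L^r_{\mathcal S}(c)+t\big\}.
$$

*Fix $c$.* If $\Theta\cap B(c,r)$ is empty, then $E$ cannot occur. Otherwise let $\theta_c$ maximize $\mathcal L_{\mathcal D}$ on this set. This model does not depend on $\mathcal S$, and $E$ implies $\mathcal L_{\mathcal D}(\theta_c)>\mathcal L_{\mathcal S}(\theta_c)+t$. By (1), $E$ has probability at most $e^{-2nt^2}$ over $\mathcal S$.

*Fix a bad $\mathcal S$,* and take $\theta$ satisfying (4). Whenever $c\in B(\theta,r)$, we have $\theta\in B(c,r)\subset B(\theta,\rho)$, and so

$$
\mathcal L^r_{\mathcal D}(c)\ \ge\ \mathcal L_{\mathcal D}(\theta)\ >\ \mathcal L^\rho_{\mathcal S}(\theta)+t\ \ge\ \mathcal L^r_{\mathcal S}(c)+t.
$$

Since $B(\theta,r)\subset B(0,R+r)$, the event $E$ has probability at least $\big(r/(R+r)\big)^k=(1+2R/\rho)^{-k}$ over $c$.

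By Fubini's theorem, the two estimates give

$$
(1+2R/\rho)^{-k}\,\Pr(\mathcal S\text{ is bad})\ \le\ \Pr(E)\ \le\ e^{-2nt^2}=(1+2R/\rho)^{-k}\,\delta. \qquad\blacksquare
$$

**Theorem A.2** (Theorem 3.2 restated). *Let $n\ge2$. With probability at least $1-\delta$, inequality (3) holds for every $\mathbb Q$, and $\omega(\varepsilon)$ can be omitted if $2R>\varepsilon$.*

*Proof.* Suppose that $2R>\varepsilon$. Then $b>1+\log(kn^{1/k})\ge1+\log2>3/2$, so $1+2/b<e$. By the Cauchy-Schwarz inequality,

$$
\Big(1+\frac{2R}{\rho}\Big)^2\le\Big(1+\frac2b\Big)\Big(1+\frac{2R^2}{\rho^2}b\Big)\le e\Big(1+\frac{2R^2}{\rho^2}b\Big).
$$

Taking logarithms shows that the square root in (2) is at most $C$, so Theorem 3.1 gives the claim.

Suppose that $2R\le\varepsilon$, so that any two models are within distance $\varepsilon$. Apply (1) to a maximizer $\theta^*$ of $\mathcal L_{\mathcal D}$ on $\Theta$. Since $2nC^2\ge\log(1/\delta)$, with probability at least $1-\delta$ every $\theta\in\Theta$ satisfies

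$$
\mathcal L_{\mathcal D}(\theta)\le\mathcal L_{\mathcal D}(\theta^*)\le\mathcal L_{\mathcal S}(\theta^*)+C\le\mathcal L_{\mathcal S}(\theta)+\omega(\varepsilon)+C.
$$

Using $\mathcal L_{\mathcal S}\le\mathcal L^\rho_{\mathcal S}$ and integrating gives (3). $\blacksquare$

### A.2 Technicalities of the Statement

**Measurability.** Let $T$ be a countable dense subset of $\Theta$. Continuity and compactness give

$$
\mathcal L^r_{\mathcal S}(c)=\inf_{j\ge1}\ \sup_{\theta\in T}\ \mathcal L_{\mathcal S}(\theta)\,\mathbf 1\{\|\theta-c\|<r+1/j\},
$$

and likewise for $\mathcal L^r_{\mathcal D}$. Hence $E$ is jointly measurable in $(c,\mathcal S)$. The models $\theta_c$ and $\theta$ serve only to bound individual sections of $E$, so they need not be chosen measurably.

Passing to convergent subsequences of maximizers shows that $\mathcal L^\rho_{\mathcal S}$ is upper semicontinuous on $\Theta$, and thus Borel. The models satisfying (4) therefore form a relatively open set, which is nonempty exactly when it meets $T$. So the set of bad samples is measurable too.

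**The scale of the loss.** The proof in [1] uses the range $[0,1]$ in its PAC-Bayes inequality and when it charges $1/\sqrt n$ for the Gaussian tail. Its explicit bound cannot hold without a normalization.

To see this, let the loss be $My$ with $y\sim\mathrm{Bernoulli}(1/n)$, regardless of $\theta$. Then $\omega=0$ and the Gaussian assumption holds with equality. The general loss is $M/n$, while the empirical loss vanishes with probability $(1-1/n)^n\ge1/4$. For $\delta<1/4$, any finite remainder independent of $M$ fails once $M$ is large.

**The sign of $b$.** Take $k=1$, $n=100$, $\Theta=[-10^{-3},10^{-3}]$, and $\delta=2^{-101}$, so that $b<0$. Let the loss be $y\sim\mathrm{Bernoulli}(1/2)$, regardless of $\theta$. Choose $\rho$ so that

$$
1+\frac{2R^2}{\rho^2}\,b=\frac{\delta^2}{e\,n^2}.
$$

The square root printed in [1] is then zero, and it is undefined for smaller $\rho$. With probability $2^{-100}>\delta$ all labels vanish, and the printed inequality reads $1/2\le1/10$. Replacing $b$ by $b_+$ removes this defect and changes nothing when $b\ge0$.
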